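# Sharp Dimension Thresholds for Lagrangian Error Bounds in Vector Quasi-Equilibrium Problems with a Fixed Constraint Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mastroeni proved a Lagrangian error bound for strongly monotone vector quasi-equilibrium problems with a unique solution, assuming that the constraint $g(x,y)\in D$ satisfies $g(x,y)+g(y,x)\in D$. We determine how far this result extends when the feasible sets are arbitrary closed convex subsets of $\mathbb R^n$, $n\ge3$, with nonempty interior. We consider descriptions of these sets by a fixed cone and a cone-concave map satisfying the Slater condition, and problems with solid ordering cones which are concave at their solution. A second-order cone of dimension $n+2$ always yields an error bound. One of dimension $2n+1$ always yields the assumption itself, and hence the original constant, with $g$ possibly discontinuous in $x$. A single Lipschitz example shows that both dimensions are optimal among all cones. The second remains optimal if the constant may be weakened by any fixed factor. For the same example, no finite system of concave inequalities with a Slater point gives an error bound for all such problems.

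**Keywords:** Quasi-equilibrium problems, Gap functions, Error bounds, Conic descriptions, Image space analysis

**AMS subject classification:** 90C29, 90C33, 90C46

## 1 Introduction

In a vector quasi-equilibrium problem (VQEP), the feasible set $K(x)$ moves with the unknown. The image space approach [1, 2] writes it as $K(x)=\{y\in X: g(x,y)\in D\}$ and derives optimality conditions and gap functions from the associated Lagrangian. In this way Guu and Li [3] obtained an error bound for the solution set, which Li and Mastroeni refined in [4, Theorem 4.1 (ii)]. Besides strong monotonicity and uniqueness of the solution, the latter result requires

$$g(x,y)+g(y,x)\in D\qquad\text{whenever } x\in K(x),\ y\in K(y). \tag{1}$$

Condition (1) and the Lagrangian gap function depend on the pair $(g,D)$ chosen to describe $K$. We ask which maps $K$ can be brought within the scope of the theorem by a suitable description, and how large the constraint component of the image space must then be.

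We answer this for closed convex sets $K(x)\subseteq\mathbb R^n$, $n\ge3$, with nonempty interior, and for concave, strictly feasible descriptions with a fixed cone $D\subseteq\mathbb R^m$. As in [4], no continuity in $x$ is imposed, and the convexity assumption on the bifunction is made only at the solution. The ordering cones may vary, but are solid. In the worst case over $K$, the least dimension is

- exactly $n+2$ for an error bound whose constant may depend on the problem;
- exactly $2n+1$ for an error bound with the constant of [4], or with any fixed multiple of it;
- exactly $2n+1$ for condition (1).

Polyhedral cones of any dimension fail in all three respects. The first two lower bounds concern the conclusion of the theorem, so they also limit every condition that might replace (1).

Structural assumptions on $g$ underlie the methods in [5, 6], and error bounds for other gap functions are studied in [7–9]. We know of no earlier lower bound valid for all descriptions of a moving set. The closest analogue is the theory of conic lifts of a single convex set [10], and Section 4 uses a counting argument in the spirit of [11], based on Bronshtein's entropy estimate [12]. We also borrow the idea of a snowflake embedding from Assouad [13], Minty's parametrization of monotone sets [14], and a density argument of the kind used by Bates [15] for Sard's theorem.

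Section 2 fixes the setting, and Section 3 proves the upper bounds. The example is constructed in Section 4, and the lower bounds are derived from it in Section 5.

## 2 Preliminary Results

We write $D^*$ for the positive polar of a cone $D$, and $B(a,r)$ for a closed Euclidean ball. Null sets are sets of Lebesgue outer measure zero. Given a closed convex cone $D$, a map $G$ is *$D$-concave* if $\langle\lambda,G(\cdot)\rangle$ is concave for every $\lambda\in D^*$.

Let $n\ge2$, let $X\subseteq\mathbb R^n$ be closed and convex, and let $K:X\rightrightarrows X$ have closed convex values with nonempty interior. Put $X_0:=\{x\in X:x\in K(x)\}$.

**Definition 2.1** *A description of $K$ of dimension $m$ is a pair $(g,D)$, with $D\subseteq\mathbb R^m$ a closed convex cone and $g:X\times X\to\mathbb R^m$, such that, for every $x\in X$:*

(D1) $K(x)=\{y\in X:g(x,y)\in D\}$;

(D2) *$g(x,\cdot)$ is $D$-concave on $X$;*

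(D3) *$g(x,y)\in\operatorname{int}D$ for some $y\in X$.*

*The description is called monotone if it satisfies* (1).

For a solid cone $D$ and under (D2), condition (D3) is the generalized Slater condition of [4].

Let $Y$ be a Banach space, let $C(x)\subset Y$, $x\in X$, be closed, pointed, convex cones with nonempty interior, and let $f:X\times X\to Y$ vanish on the diagonal. The *weak VQEP* asks for $x\in K(x)$ such that
$$f(x,y)\notin\operatorname{int}C(x),\qquad\forall y\in K(x).$$
For these cones it coincides with the qr-weak VQEP of [4]. Given a description, set
$$\varphi(x,\theta,\lambda):=\sup_{y\in X}\,[\langle\theta,f(x,y)\rangle+\langle\lambda,g(x,y)\rangle].$$

**Definition 2.2** *The problem is admissible, with modulus $\delta>0$ and direction $e$, if it has a unique solution $x^*$, the map $f(x^*,\cdot)$ is $C(x^*)$-concave, $e\in\operatorname{int}C(x^*)$, and*
$$f(x,y)+f(y,x)-\delta\|x-y\|^2e\in C(x^*),\qquad\forall x,y\in X_0.$$
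*A multiplier is a pair $(\theta^*,\lambda^*)\in(C(x^*)^*\setminus\{0\})\times D^*$ with $\varphi(x^*,\theta^*,\lambda^*)=0$.*

**Definition 2.3** *A description has the error bound property* (EB) *if, for every admissible problem, there are a multiplier and a constant $c>0$ such that*
$$\varphi(x,\theta^*,\lambda^*)\ge c\,\delta\,\langle\theta^*,e\rangle\,\|x-x^*\|^2,\qquad\forall x\in X_0. \tag{2}$$
*It has the uniform error bound property* (UEB) *if one constant $c>0$ serves for all admissible problems.*

Thus (EB) is the error bound for $\varphi^{1/2}$ stated in [4, Theorem 4.1 (ii)]. The proof given there yields (UEB) with $c=1$, and we recall it in our setting.

**Lemma 2.1** [4] *For any description, every admissible problem has a multiplier. If the description is monotone, then* (2) *holds with $c=1$.*

**Proof** The convex set $\{(f(x^*,y),g(x^*,y)):y\in X\}-(C(x^*)\times D)$ does not meet $\operatorname{int}(C(x^*)\times D)$. Separation gives a nonzero pair $(\theta^*,\lambda^*)\in C(x^*)^*\times D^*$ with $\varphi(x^*,\theta^*,\lambda^*)\le0$. Equality follows by taking $y=x^*$, and $\theta^*\neq0$ by (D3). Under (1), for $x\in X_0$,
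$$\begin{aligned}\varphi(x,\theta^*,\lambda^*)&=\varphi(x,\theta^*,\lambda^*)+\varphi(x^*,\theta^*,\lambda^*)\\&\ge\langle\theta^*,f(x,x^*)+f(x^*,x)\rangle+\langle\lambda^*,g(x,x^*)+g(x^*,x)\rangle\\&\ge\delta\langle\theta^*,e\rangle\|x-x^*\|^2.\qquad\square\end{aligned}$$

**Remark 2.1** In [4] the cone $D$ may also depend on $x$, and (1) is required for $D(x^*)$. This can always be arranged, by taking $g(x,y):=(1,y-x)$ and $D(x):=\operatorname{cl}\operatorname{cone}(\{1\}\times(K(x)-x))$. But then $\lambda^*$ need not belong to $D(x)^*$. Fixing the cone guarantees that $\varphi(x,\theta^*,\lambda^*)$ bounds $\sup_{y\in K(x)}\langle\theta^*,f(x,y)\rangle$ from above at every $x$.

Three facts from convex geometry and measure theory will be used. The second combines Rademacher's theorem with [16, 3.2.2 and 3.2.3].

**Lemma 2.2** [12] *Let $m\ge2$ and $R>0$. There is a constant $c$ such that, for $0<\varepsilon<1$, the nonempty compact convex subsets of $B(0,R)\subset\mathbb R^m$ can be partitioned into at most $\exp(c\,\varepsilon^{-(m-1)/2})$ classes of diameter at most $\varepsilon$ in the Hausdorff metric.*

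**Lemma 2.3** [16] *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Then $\mathbb R^n$ is the union of a set with null image and of countably many sets on each of which $\Phi$ is injective with a Lipschitz inverse.*

**Lemma 2.4** (cf. [15]) *Let $A\subset\mathbb R^{2k}$ be compact, and let $\Phi:A\to\mathbb R^k$ satisfy $\|\Phi(a)-\Phi(b)\|\le q\|a-b\|^2$ on $A$. Then $\Phi(A)$ is null.*

**Proof** Suppose that the inequality holds with a constant $q'$ for all pairs in $A'\subseteq A$ that are closer than some fixed distance. The definition of Hausdorff measure then gives $\mathcal H^k(\Phi(A'))\le c_k(q')^k\mathcal H^{2k}(A')$. In particular, the points of $A$ which are not density points have a null image.

Let $a\in A$ be a density point and $M\in\mathbb N$. If $b\in A$ and $r:=\|b-a\|$ is small enough, each point $a+i(b-a)/M$, $0<i<M$, lies within $r/M$ of $A$. Hence $a$ and $b$ are joined in $A$ by $M$ steps of length at most $3r/M$, and $\|\Phi(a)-\Phi(b)\|\le9qr^2/M$. The density points form an increasing countable union of sets on which the required smallness of $r$ is uniform. So their image has measure at most $c_k(9q/M)^k\mathcal H^{2k}(A)$. Let $M\to\infty$. $\square$

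## 3 Descriptions by Second-Order Cones

The next lemma is a one-sided, discontinuous version of the embeddings in [13].

**Lemma 3.1** *There is a bounded map $\Gamma$ from the unit sphere of $\mathbb R^n$ into $\mathbb R^{2n-1}$ such that $\|\Gamma(\xi)-\Gamma(\eta)\|^2\ge\|\xi-\eta\|$ for all $\xi,\eta$.*

**Proof** Let $k:=n-1$ and $b:=2^{2k+1}$. The sets $\{0,1,\dots,b^2-1\}^k$ and $\{0,2,\dots,b-2\}^{2k+1}$ both have $b^{2k}$ elements. Let $\iota$ be a bijection from the first onto the second. Expand $t\in[0,1)^k$ in base $b^2$, with digit vectors $d_1,d_2,\dots$, and set $\Gamma_0(t):=\sum_j\iota(d_j)b^{-j}$.

If the expansions of $t$ and $t'$ first differ at place $j$, then $\|t-t'\|_\infty\le b^{2-2j}$, whereas
$$\|\Gamma_0(t)-\Gamma_0(t')\|_\infty\ge2b^{-j}-(b-2)\sum_{i>j}b^{-i}\ge b^{-j}.$$
The sphere is the image of $[0,1)^k$ under a Lipschitz map. Compose $\Gamma_0$ with a right inverse of this map and multiply by a large constant. $\square$

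Consider the rotated second-order cone
$$D_N:=\{(\alpha,w,\alpha')\in\mathbb R_+\times\mathbb R^N\times\mathbb R_+:\ \alpha\alpha'\ge\|w\|^2\}.$$

**Theorem 3.1** *Let $K:X\rightrightarrows X$ have closed convex values with nonempty interior. Then:*

(i) *$K$ has a description of dimension $n+2$, with cone $D_n$, which has property* (EB);

(ii) *$K$ has a monotone description of dimension $2n+1$, with cone $D_{2n-1}$. In particular, this description has property* (UEB) *with $c=1$.*

**Proof** Each $K(x)$ contains a ball with rational radius and rational centre different from $x$. Hence $X$ can be partitioned into bounded sets $X_1,X_2,\dots$ such that $B(a_i,\varrho_i)\subseteq K(x)$ and $x\ne a_i$ for all $x\in X_i$. For $x\in X_i$, let $\mu_x$ be the gauge of $K(x)-a_i$, which is sublinear and $\varrho_i^{-1}$-Lipschitz, and put
$$h(x,y):=\|x-a_i\|\,\big(1-\mu_x(y-a_i)\big).$$
Then $(h,\mathbb R_+)$ is a description of $K$. Consequently, for any map $\gamma:X\to\mathbb R^N$, so is $(g,D_N)$, where
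$$g(x,y):=\big(h(x,y)+\|\gamma(x)\|^2,\ \gamma(x),\ 1\big).$$

(i) Take $\gamma(x):=x$. Given an admissible problem, let $(\theta^*,\lambda_0)$ be a multiplier for $(h,\mathbb R_+)$, and set $\lambda^*:=\lambda_0(1,-2x^*,\|x^*\|^2)\in D_n^*$. Since
$$\langle\lambda^*,g(x,y)\rangle=\lambda_0\big(h(x,y)+\|x-x^*\|^2\big),$$
the pair $(\theta^*,\lambda^*)$ is a multiplier for $(g,D_n)$. If $\lambda_0>0$, the choice $y=x$ gives $\varphi(x,\theta^*,\lambda^*)\ge\lambda_0\|x-x^*\|^2$ on $X_0$. If $\lambda_0=0$, the computation in Lemma 2.1 applies without (1).

(ii) For the above $g$, condition (1) reads
$$2[h(x,y)+h(y,x)]+\|\gamma(x)-\gamma(y)\|^2\ge0,\qquad\forall x,y\in X_0. \tag{3}$$
Let $x=a_i+s\xi$ and $y=a_i+t\eta$ belong to $X_i\cap X_0$, with $s,t>0$ and $\|\xi\|=\|\eta\|=1$. As $s\mu_x(\xi)\le1$,
$$h(x,y)=s-st\mu_x(\eta)\ge s-t-st\|\xi-\eta\|/\varrho_i.$$
Therefore $h(x,y)+h(y,x)\ge-c_i\|\xi-\eta\|$ for some $c_i>0$ depending only on $i$. Define
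$$\gamma(x):=b_i+\sqrt{2c_i}\ \Gamma\Big(\frac{x-a_i}{\|x-a_i\|}\Big),\qquad x\in X_i.$$
Then (3) holds within each $X_i$, whatever the vectors $b_i\in\mathbb R^{2n-1}$ are. The map $\Gamma$ is bounded, and $h$ is bounded on each $X_i\times X_j$. Choosing each $b_i$ far enough from $b_1,\dots,b_{i-1}$ gives (3) for all the remaining pairs. $\square$

**Remark 3.1** If $K$ is compact-valued and Hausdorff continuous, one may instead take the signed distance $h(x,y):=\min_{\|p\|=1}\max_{v\in K(x)}\langle p,v-y\rangle$. The description in (i) is then continuous. This $h$ is 1-Lipschitz in $y$, so (3) holds as soon as $\|\gamma(x)-\gamma(y)\|^2\ge4\|x-y\|$. By Assouad's theorem [13], such a continuous $\gamma$ exists in some dimension depending only on $n$. We do not claim continuity in dimension $2n+1$.

## 4 A Lipschitz Family of Cones

From now on $n\ge3$. We write $v=(v',v_n)\in\mathbb R^{n-1}\times\mathbb R$, denote by $S$ the unit sphere of $\mathbb R^{n-1}$, and set $I:=[0,1]^n$. With a function $\rho:\mathbb R^n\times S\to[\frac12,2]$ we associate
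$$\rho_x(v'):=\|v'\|\,\rho(x,v'/\|v'\|),\qquad \rho_x(0):=0,\qquad P(x):=\{v:v_n\ge\rho_x(v')\}.$$
We shall choose $\rho$ so that the plane sections of any one cone of small dimension reproduce a boundary arc of $P(z)$ for almost no $z$.

**Definition 4.1** *Let $D\subseteq\mathbb R^m$ be a closed convex cone. A point $z\in I$ is $D$-exceptional if there are $d\in\operatorname{int}D$, $d_1,d_2\in\mathbb R^m$ and $v_0,w_1,w_2\in\mathbb R^n$ such that*
$$t(s):=\sup\{t\ge0:d+t(d_1+sd_2)\in D\},\qquad v(s):=v_0+t(s)(w_1+sw_2) \tag{4}$$
*satisfy $t(s)<\infty$ and $v(s)\in\operatorname{bd}P(z)\setminus\{0\}$ for all $s\in[0,1]$, with $v(0)$ and $v(1)$ linearly independent.*

**Proposition 4.1** *There is a Lipschitz function $\rho:\mathbb R^n\times S\to[\frac12,2]$ such that:*

(i) *each $\rho_x$ is convex and of class $C^2$ off the origin, and its Hessian at $v'\ne0$ has kernel $\mathbb Rv'$;*

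(ii) *if $D\subseteq\mathbb R^m$ is a closed convex cone, and either $D$ is polyhedral or $m\le2n$, then the $D$-exceptional points form a null set.*

**Proof** Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $a_j:=\eta\,4^{-j}j^{-2}$, with $\eta>0$, and
$$\rho(x,o):=1+\sum_{j\ge1}a_j\sum_{b\in\mathbb Z^n,\ b'\in\mathbb Z^{n-1}}\xi_{j,b,b'}\prod_{i=1}^n\chi(4^jx_i-b_i)\prod_{l=1}^{n-1}\chi(2^jo_l-b'_l),$$
where the $\xi_{j,b,b'}$ are independent uniform random signs. At each point, at most $2^{2n-1}$ terms of each level $j$ are nonzero. So $\rho-1$, its first derivatives in $x$ and its first two derivatives in $o$ are $O(\eta)$, uniformly in the signs. We fix $\eta$ so small that $\rho$ takes values in $[\frac12,2]$ and that (i), which holds for the Euclidean norm, persists.

By (i), every segment in $\operatorname{bd}P(z)$ lies on a ray from the origin. If $D$ is polyhedral, the path $v(\cdot)$ in (4) is polygonal. If it stays in $\operatorname{bd}P(z)\setminus\{0\}$, it therefore stays on one ray. Thus polyhedral cones have no exceptional points.

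It remains to treat $m\le2n$. Replacing $D$ by $D\times\mathbb R^{2n-m}$, we may take $m=2n$.

*Step 1: a probability estimate.* Fix $j$, real numbers $r_1,\dots,r_M$, and points $(z_1,o_1),\dots,(z_M,o_M)$. Suppose that any two of the points differ by at least $2\cdot4^{-j}$ in a coordinate of $z$, or by at least $2\cdot2^{-j}$ in a coordinate of $o$. For each point, some product of level $j$ equals 1 there, and this product vanishes at the other points. Conditioning on all signs except those of these $M$ products gives
$$\mathbb P\big(|\rho(z_i,o_i)-r_i|<a_j\text{ for all }i\big)\le2^{-M}. \tag{5}$$

*Step 2: configurations.* Fix $R\in\mathbb N$. Below, $c_R$ denotes constants depending only on $R,n,\chi,\eta$. Consider a compact convex set $Q\subseteq B(0,R)\subset\mathbb R^{2n}$ and a tuple $\zeta=(z,d,d_1,d_2,v_0,w_1,w_2)$ with $z\in I$, $\|\zeta\|\le R$ and $B(d,1/R)\subseteq Q$. Define $t(s)$ and $v(s)$ by (4), with $Q$ in place of $D$, and put
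$$o(s):=v'(s)/\|v'(s)\|,\qquad r(s):=v_n(s)/\|v'(s)\|.$$
Call $(Q,\zeta)$ an *$R$-configuration* if $\|d_1+sd_2\|$ and $\|v'(s)\|$ are at least $1/R$ on $[0,1]$, and $\|o(1)-o(0)\|\ge1/R$. Call it *exact* if $\rho(z,o(s))=r(s)$ for all $s$.

Let $E_R(D)$ be the set of points $z$ occurring in exact $R$-configurations with $Q=D\cap B(0,R)$. The function $t(\cdot)$ in Definition 4.1 is continuous, so every $D$-exceptional point belongs to some $E_R(D)$.

Suppose that two $R$-configurations are within $\varepsilon\le1$ of each other, both in $Q$ and in $\zeta$. Then each of the two sets $Q-d$ is contained in $1+2R\varepsilon$ times the other. The number $1/t(s)$ is the value at $d_1+sd_2$ of the $R$-Lipschitz gauge of $Q-d$, and it lies in $[1/(2R^2),2R^2]$. Hence the two curves $(o(\cdot),r(\cdot))$ are uniformly within $c_R\varepsilon$ of each other.

*Step 3: counting.* Let $\varepsilon_j:=a_j/j$ and $M_j:=2^{(2n-1)j}$. By Lemma 2.2, the sets $Q$ split into at most $\exp(c_Rj^{3n}M_j)$ classes of diameter at most $\varepsilon_j$. The tuples $\zeta$ split into at most $\exp(c_Rj)$ such classes. In each product of two classes that contains an $R$-configuration, fix one as a representative, independently of the signs.

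For each representative, the intermediate value theorem provides at least $2^j/c_R$ parameters $s$ whose points $o(s)$ differ pairwise by at least $2\cdot2^{-j}$ in one coordinate. Call the representative *good* if $|\rho(z,o(s))-r(s)|<a_j$ at all these parameters.

Consider the event that there are $M_j$ good representatives whose sets $Q$ lie in one class and whose points $z$ are $2\cdot4^{-j}$-separated in the maximum norm. By (5), its probability is at most
$$\exp\big(c_Rj^{3n}M_j+c_RjM_j\big)\,2^{-M_j2^j/c_R}.$$
This is summable in $j$. By the Borel–Cantelli lemma, we can fix the signs so that, for every $R$, only finitely many of these events occur.

Now let $D$ and $R$ be arbitrary. For large $j$, the representative of every exact $R$-configuration is good, by Step 2 and because $\rho$ is Lipschitz and $\varepsilon_j/a_j\to0$. Passing to the representative moves $z$ by at most $\varepsilon_j$. So $E_R(D)$ cannot contain $M_j$ points that are $3\cdot4^{-j}$-separated in the maximum norm. It is therefore covered by $M_j$ cubes of side $6\cdot4^{-j}$, whose total volume is $6^n2^{-j}$. Hence $E_R(D)$ is null. $\square$

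**Example 4.1** Let $\rho$ be as in Proposition 4.1, let $X:=[-5,5]^n$, and let $\hat x$ be the projection of $x$ onto $I$. Define
$$K(x):=\hat x+\{v\in P(\hat x):v_n\le2\}.$$
The values of $K$ are compact convex subsets of $X$ with nonempty interior, $K$ is Lipschitz in the Hausdorff metric, and $I\subseteq X_0$.

For $\rho\equiv1$, all the $P(x)$ equal one circular cone $P$, and $g(x,y):=(y-\hat x,\,2-y_n+\hat x_n)$ with $D:=P\times\mathbb R_+$ is a monotone description of dimension $n+1$. Our example can be taken arbitrarily close to this one.

## 5 Lower Bounds on the Dimension

Let $(g,D)$ be any description of the map in Example 4.1. Factoring out $D\cap(-D)$ does not change $\varphi$, does not increase $m$, and preserves polyhedrality. We therefore assume that $D$ is pointed. We write $\lambda a$ for $\langle\lambda,a\rangle$, and $a\le b$ for $b-a\in D$.

For $x\in I$, set
$$g_0(x):=g(x,x)\in D,\qquad G_x(v):=\lim_{t\downarrow0}\frac{g(x,x+tv)-g(x,x)}t.$$
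The limit exists by (D2), because $D^*$ spans $\mathbb R^m$. The map $G_x$ is Lipschitz, positively homogeneous and superadditive, and
$$g(x,x+v)\le g_0(x)+G_x(v)\qquad\text{if } x+v\in X. \tag{6}$$
For $z\in I$ and $o\in S$, let $p_z(o):=(-\nabla\rho_z(o),1)\in P(z)^*$ and
$$\Lambda(z,o):=\{\lambda\in D^*:\ \lambda g_0(z)=0,\ \ \lambda G_z(v)\le\langle p_z(o),v\rangle\ \ \forall v\in\mathbb R^n\}.$$
This set contains the Lagrange multipliers for the minimization of $\langle p_z(o),\cdot\rangle$ over $K(z)$, so it is nonempty. By (D3) and (6), there is $\bar v$ with $g_0(z)+G_z(\bar v)\in\operatorname{int}D$. Hence $\Lambda(z,o)$ is compact, and bounded uniformly in $o$.

The argument has two parts. First, for typical $z$ and $o$, all the functions $\lambda g(z,\cdot)$ with $\lambda\in\Lambda(z,o)$ have a kink at $z$. Second, if $m$ is small, there are nearby points $x$ at which $\lambda g_0(x)$ is too small to compensate for the kink.

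**Proposition 5.1** *Let $z\in I$ not be $D$-exceptional. There is a countable set $V(z)$ such that, for each unit vector $u\notin V(z)$, the set*
$$\Sigma_u:=\{o\in S:\ \lambda G_z(-u)=\langle p_z(o),-u\rangle\text{ for some }\lambda\in\Lambda(z,o)\}$$
*is closed and nowhere dense in $S$.*

**Proof** Closedness follows from the uniform boundedness of the sets $\Lambda(z,o)$ and the continuity of $p_z$.

Fix $\nu\in\operatorname{int}D^*$. Then $-\nu G_z$ is the support function of a compact convex set $A\subset\mathbb R^n$. Let $V(z)$ consist of the unit vectors $u$ for which the face of $A$ exposed by $-u$ has dimension $n-1$. This set is countable. For $u\notin V(z)$, define
$$\widetilde G(v):=\lim_{t\downarrow0}\frac{G_z(-u+tv)-G_z(-u)}t,\qquad T(v):=g_0(z)+\widetilde G(v).$$
The map $\widetilde G$ is positively homogeneous and superadditive, and $\widetilde G\ge G_z$.

The function $-\nu\widetilde G$ is the support function of the face exposed by $-u$ [17, Theorem 1.7.2]. This face has dimension at most $n-2$, so $\nu\widetilde G$ is linear on a two-dimensional subspace $L$. For $w\in L$, the vector $\widetilde G(w)+\widetilde G(-w)\in-D$ is annihilated by $\nu$, and so it vanishes. Superadditivity now shows that $\widetilde G$ is linear on $L$ and that
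$$T(v+w)=T(v)+\widetilde G(w),\qquad\forall v\in\mathbb R^n,\ w\in L. \tag{7}$$

By (6), $T$ maps $K(z)-z$ into $D$. As $T$ is $D$-concave and $T(\bar v)\in\operatorname{int}D$, it maps the interior of $K(z)-z$ into $\operatorname{int}D$.

Conversely, let $o\in\Sigma_u$, with $\lambda$ as in the definition of $\Sigma_u$. Then $\lambda\widetilde G\le\langle p_z(o),\cdot\rangle$. If $v'$ is a positive multiple of $o$ and $T(v)\in D$, we get
$$0\le\lambda T(v)\le\langle p_z(o),v\rangle=v_n-\rho_z(v').$$
Suppose that $\Sigma_u$ contains a nonempty open set $O\subseteq S$. We have shown that
$$T(v)\in D\iff v\in P(z),\qquad\text{for } v\in\Omega:=\{v: v_n<2,\ v'\in(0,\infty)O\}. \tag{8}$$

Choose $w_1\in L\setminus\{0\}$ with last coordinate zero. By Proposition 4.1 (i), and since $n\ge3$, the function $o\mapsto\langle\nabla\rho_z(o),w_1'\rangle$ is nonzero on a nonempty open subset of $O$. By strict convexity of $\{\rho_z\le1\}$, the plane $L$ contains at most two points of the form $(o/\rho_z(o),1)$. Changing the sign of $w_1$ if necessary, we find $o\in O$ with
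$$\langle\nabla\rho_z(o),w_1'\rangle>0,\qquad v^*:=(o/\rho_z(o),1)\notin L.$$

Let $B_0\subset\Omega$ be an open ball around $v^*$. Shorten $w_1$ so that $v_0:=v^*-w_1\in B_0\cap\operatorname{int}P(z)$. Take $w_2\in L$, independent of $w_1$, so short that all rays $v_0+\mathbb R_+(w_1+sw_2)$, $s\in[0,1]$, leave $P(z)$ inside $B_0$.

Put $d:=T(v_0)\in\operatorname{int}D$ and $d_i:=\widetilde G(w_i)$. By (7) and (8), the exit points of these rays are the points $v(s)$ in (4). Moreover, $v(0)=v^*\notin L$ and $v(1)-v(0)\in L\setminus\{0\}$, so $v(0)$ and $v(1)$ are independent. Thus $z$ is $D$-exceptional, contrary to the assumption. $\square$

In the next two lemmas, $\beta\in\{1,2\}$ and $N:=2(n-1)/\beta$. For each $z\in I$, we fix $\lambda_z$ in the relative interior of the face $F(z):=\{\lambda\in D^*:\lambda g_0(z)=0\}$.

**Lemma 5.1** *Suppose that $m\le N+2$ or that $D$ is polyhedral. Then $I$ is a countable union of sets $E$, each carrying a map $w:E\to\mathbb R^N$ with*
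$$\lambda_zg_0(x)\le\|w(x)-w(z)\|^2,\qquad\forall x,z\in E.$$

**Proof** If $D$ is polyhedral, group the points according to the face $F(z)$ and take $w=0$. In general, $w=0$ works on each of the sets $\{z:g_0(z)=0\}$ and $\{z:\lambda_z=0\}$.

Fix $d\in\operatorname{int}D$ and a basis of $\mathbb R^m$ starting with $d$. At each remaining point, $\lambda_zd>0$, so $g_0(z)$ is not a multiple of $d$. Thus one of its other coordinates is nonzero. Split the points according to this coordinate and its sign. On each part, after permuting basis vectors and changing a sign, we have in this basis and its dual
$$g_0(z)=s_z(\alpha_z,a_z,1),\qquad\lambda_z=s'_z(1,-b_z,\alpha'_z),$$
with $a_z,b_z\in\mathbb R^{m-2}$ and $s_z,s_z'>0$. After a further countable splitting, $s_z,s'_z\le q$ for a constant $q$.

The numbers $\pi(z,x):=\alpha_x-\langle b_z,a_x\rangle+\alpha'_z$ are nonnegative, and $\pi(z,z)=0$. Hence
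$$\pi(z,x)\le\pi(z,x)+\pi(x,z)=\langle a_x-a_z,b_x-b_z\rangle\le\|(a_x+b_x)-(a_z+b_z)\|^2.$$
Take $w(z):=q(a_z+b_z)$, padded with zeros. This is Minty's parametrization [14]. $\square$

No measurability is assumed in the following lemma.

**Lemma 5.2** *Let $E\subseteq I$, let $w:E\to\mathbb R^N$, and let $\Theta$ map $E$ into a separable metric space. For $z\in E$ and a unit vector $u$, let $\ell_z(u)\in[0,\infty]$ be the infimum of*
$$\liminf_{j\to\infty}\frac{\|w(x_j)-w(z)\|^2}{\|x_j-z\|^\beta}$$
*over all sequences in $E\setminus\{z\}$ with $x_j\to z$, $(x_j-z)/\|x_j-z\|\to u$ and $\Theta(x_j)\to\Theta(z)$. Then, for all $z\in E$ outside a null set and for every countable set $V$,*
$$\inf\{\ell_z(u):\|u\|=1,\ u\notin V\}=0.$$
*If $\beta=1$, this infimum is attained.*

**Proof** Fix a countable dense family of hyperplanes through the origin. The zero set of $\ell_z$ is closed, by a diagonal argument. If it meets every hyperplane of the family, it meets every hyperplane through the origin. One of these contains no unit vector of $V$, and the assertion holds at $z$.

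It remains to consider, for one hyperplane $H$ with unit normal $\nu$, the points $z$ for which $\ell_z$ has no zero in $H$. For such a point, compactness of the sphere gives $q\in\mathbb N$ such that $q\|w(x)-w(z)\|^2\ge\|x-z\|^\beta$ whenever $x\in E$ and
$$\|x-z\|<1/q,\qquad\operatorname{dist}(\Theta(x),\Theta(z))<1/q,\qquad|\langle\nu,x-z\rangle|<\|x-z\|/q.$$
By separability, these points are covered by countably many sets $B\subseteq E$ on each of which $w$ is bounded and, for some $q$,
$$\|x-z\|\le\big(q\|w(x)-w(z)\|^2\big)^{1/\beta}+q|\langle\nu,x-z\rangle|,\qquad\forall x,z\in B. \tag{9}$$

Let $\beta=1$. Inequality (9) passes to the closure of the graph of $w|_B$, which is a compact set projecting onto $\operatorname{cl}B$. If $(x,a)$ and $(z,b)$ belong to this set and $x-z\in H$, then $\|x-z\|\le q\|a-b\|^2$. By Lemma 2.4 with $k=n-1$, the set $\operatorname{cl}B$ meets each translate of $H$ in a set of $(n-1)$-dimensional measure zero. By Fubini's theorem, $B$ is null.

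Let $\beta=2$. By (9), the map $x\mapsto(w(x),\langle\nu,x\rangle)\in\mathbb R^n$ has a Lipschitz inverse on the image of $B$. Extend this inverse to a Lipschitz map on $\mathbb R^n$ and apply Lemma 2.3. Up to a null set, $B$ is then a countable union of sets $B'$ on which $w$ is Lipschitz. Let $\bar w:\mathbb R^n\to\mathbb R^{n-1}$ be a Lipschitz extension of $w|_{B'}$, and fix a countable base of the metric space.

Almost every $z\in B'$ is a point of differentiability of $\bar w$, and also a density point of $\operatorname{cl}(B'\cap\Theta^{-1}(O))$ for every basic open set $O\ni\Theta(z)$. At such a point, every direction $u$ is realized by a sequence in $B'$ of the required kind. Therefore $\ell_z(u)\le\|\nabla\bar w(z)u\|^2$. The derivative $\nabla\bar w(z)$ has a nontrivial kernel, and the complement of $V$ is dense in the sphere, so the infimum is zero. $\square$

We can now prove the main result.

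**Theorem 5.1** *Let $n\ge3$, and let $(g,D)$ be a description of dimension $m$ of the Lipschitz map $K$ in Example 4.1.*

(i) *If $m\le2n$, then* (UEB) *fails. In particular, the description is not monotone.*

(ii) *If $m\le n+1$, or if $D$ is polyhedral and $m$ is arbitrary, then* (EB) *fails.*

*In both cases the failure occurs for scalar admissible problems with continuous $f$.*

**Proof** Take $\beta=1$ in case (i) and $\beta=2$ in case (ii), so that Lemma 5.1 and Proposition 4.1 (ii) apply.

*Step 1: choice of the solution.* Let $\Theta(x)$ be the restriction of $G_x$ to the unit sphere, viewed in the separable space of continuous maps with the uniform norm. Choose a set $E$ from Lemma 5.1 and a point $z\in E$ which is not $D$-exceptional and at which the conclusion of Lemma 5.2 holds. There are unit vectors $u_i\notin V(z)$ such that the numbers $\ell_i:=\ell_z(u_i)$ are finite and tend to zero, with all $\ell_i=0$ if $\beta=1$.

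By Proposition 5.1 and Baire's theorem, some $o\in S$ lies outside all the sets $\Sigma_{u_i}$. Put $p:=p_z(o)$ and $\Lambda:=\Lambda(z,o)$. Since $\Lambda$ is a compact subset of $F(z)$ and $\lambda_z\in\operatorname{ri}F(z)$, there is $c_0>0$ with $c_0\lambda_z-\Lambda\subseteq F(z)$. Hence
$$\lambda g_0(x)\le c_0\|w(x)-w(z)\|^2,\qquad\forall\lambda\in\Lambda,\ x\in E. \tag{10}$$

The function $\sigma(v):=\max_{\lambda\in\Lambda}\lambda G_z(v)-\langle p,v\rangle$ is nonpositive, positively homogeneous and Lipschitz, say with constant $L_0$. By the choice of $o$, we have $\kappa_i:=\min\{1,-\sigma(-u_i)\}>0$. Define the sublinear, $(L_0+2)$-Lipschitz functions
$$\omega_i(v):=\tfrac{\kappa_i}2\langle u_i,v\rangle+(L_0+1)\|v-\langle u_i,v\rangle u_i\|.$$
Write $v=su_i+v^\perp$ with $v^\perp\perp u_i$. For either sign of $s$, we get $\omega_i(v)-\sigma(v)\ge\kappa_i|s|/2+\|v^\perp\|$. As $\sigma\le0$, it follows that
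$$\sigma(v)-\tau\omega_i(v)\le-\tfrac12\tau\kappa_i\|v\|,\qquad\forall v\in\mathbb R^n,\ \tau\in(0,1]. \tag{11}$$

*Step 2: a convex potential.* We choose inductively $\tau_i\in(0,1/i]$ and $x_i\in E\setminus\{z\}$, and set
$$t_i:=\|x_i-z\|,\qquad\psi_i(y):=\tau_i\big(\omega_i(y-x_i)+\kappa_it_i/4\big).$$
Note that $\psi_i(x_i)>0$. First take $\tau_i$ so small that $\psi_i\le\psi_l(x_l)$ on $X$ for all $l<i$, whichever $x_i\in I$ is chosen. Then take $x_i$ such that:

(a) $t_i\le\kappa_i\tau_i/4$, $\ \psi_i(z)<0$, and $\psi_l(x_i)<0$ for $l<i$;

(b) $\lambda G_{x_i}(v)\le\lambda G_z(v)+\kappa_i\tau_i\|v\|/4$ for all $\lambda\in\Lambda$ and $v\in\mathbb R^n$;

(c) $\alpha_i:=\max_{\lambda\in\Lambda}\lambda g_0(x_i)+(\operatorname{diam}X)^{1/2}\exp(-1/t_i)\le(c_0\ell_i+\kappa_i\tau_i/i)\,t_i^\beta$.

Such a point exists by the definition of $\ell_i$ and (10). For (a), we also use $\omega_i(-u_i)=-\kappa_i/2$ and $\psi_l(z)<0$.

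The function $\psi:=\sup_i\max\{\psi_i,0\}$ is convex and Lipschitz on $X$, and $\psi(z)=0$. For each $J$, the functions $\psi_1,\dots,\psi_J$ are negative near $z$, while $\psi_i(y)\le(L_0+2)\|y-z\|/J$ for $i>J$. Hence $\psi$ is differentiable at $z$, with zero gradient. Moreover, $\psi(x_i)=\psi_i(x_i)$ by construction, so
$$\psi(x_i)-\psi(x_i+v)\le-\tau_i\omega_i(v)\qquad\text{if }x_i+v\in X. \tag{12}$$

*Step 3: the problems.* Let $Y:=\mathbb R$, $C(x):=\mathbb R_+$ and $e:=1$. For $\delta>0$, define the continuous function
$$f_\delta(x,y):=\langle p+\delta(x-z),x-y\rangle+\psi(x)-\psi(y)+\exp\Big(\frac{-1}{\|x-z\|}\Big)\|x-y\|^{1/2}, \tag{13}$$
where the last term is zero at $x=z$. Then $f_\delta(x,y)+f_\delta(y,x)\ge\delta\|x-y\|^2$.

The function $f_\delta(z,y)=-\langle p,y-z\rangle-\psi(y)$ is concave in $y$ and nonpositive on $K(z)$, so $z$ is a solution. If $x\in X_0\setminus\{z\}$, the last term makes $f_\delta(x,y)$ positive for $y\in K(x)\setminus\{x\}$ close to $x$. Thus the problem is admissible, with modulus $\delta$ and $x^*=z$.

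Consider any multiplier, normalized to the form $(1,\lambda)$. Then $\lambda g(z,y)\le\langle p,y-z\rangle+\psi(y)$ on $X$. Evaluating at $z$ and taking directional derivatives there gives $\lambda\in\Lambda$.

Set $\delta_i:=\kappa_i\tau_i/(4t_i)\ge1$, and suppose that $\delta\le\delta_i$. By (6), (b), (12) and (11), whenever $x_i+v\in X$,
$$f_\delta(x_i,x_i+v)+\lambda g(x_i,x_i+v)\le\alpha_i+\Big(\delta t_i+\frac{\kappa_i\tau_i}4\Big)\|v\|+\sigma(v)-\tau_i\omega_i(v)\le\alpha_i.$$
Hence $\varphi(x_i,1,\lambda)\le\alpha_i$.

In case (i), take $\delta=\delta_i$. By (c), every normalized multiplier of this problem satisfies
$$\varphi(x_i,1,\lambda)\le\frac{\kappa_i\tau_it_i}{i}=\frac4i\,\delta_i\|x_i-z\|^2.$$
As $i$ is arbitrary, no uniform constant $c>0$ is possible in (2). By Lemma 2.1, the description is not monotone.

In case (ii), take $\delta=1$. Every normalized multiplier of this one problem satisfies
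$$\varphi(x_i,1,\lambda)\le(c_0\ell_i+1/i)\|x_i-z\|^2,\qquad\forall i.$$
So (2) fails for every $c>0$. $\square$

**Remark 5.1** The last term in (13) serves only to meet the uniqueness hypothesis of [4]. Without it, $f_\delta$ is Lipschitz and concave in $y$ for every $x$. The point $z$ is then still a solution, possibly among others, and (2) fails at $x^*=z$ in the same way.

Theorems 3.1 and 5.1 together give the exact thresholds.

**Corollary 5.1** *Let $n\ge3$, and consider all maps $K:X\rightrightarrows X$ on closed convex sets $X\subseteq\mathbb R^n$ whose values are closed and convex with nonempty interior. The least $m$ such that each of them has a description of dimension at most $m$ with property* (EB) *is $n+2$. For property* (UEB), *and for monotonicity, it is $2n+1$. These values are unchanged if $X$ is required to be compact and $K$ to be Lipschitz.*

## 6 Conclusions

For convex feasible sets with nonempty interior in $\mathbb R^n$, the constraint hypothesis of [4, Theorem 4.1 (ii)] can always be met by rewriting the constraints with one fixed second-order cone. When $n\ge3$, the worst-case cost is exactly $2n+1$ dimensions, and no other hypothesis on concave, strictly feasible descriptions with a fixed cone can deliver a uniform constant in fewer. If the constant may depend on the problem, the cost is exactly $n+2$.

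Two questions are left open. The first is whether $2n+1$ dimensions suffice for a continuous monotone description of a continuous map $K$. The second is whether the lower bounds for (EB) and (UEB) persist when the problems are required both to have a unique solution and to be concave in $y$ at every $x$.

## References

[1] Giannessi, F.: Constrained Optimization and Image Space Analysis. Springer, New York (2005)

[2] Mastroeni, G.: On the image space analysis for vector quasi-equilibrium problems with a variable ordering relation. J. Global Optim. **53**, 203–214 (2012)

[3] Guu, S.M., Li, J.: Vector quasi-equilibrium problems: separation, saddle points and error bounds for the solution set. J. Global Optim. **58**, 751–767 (2014)

[4] Li, J., Mastroeni, G.: Refinements on gap functions and optimality conditions for vector quasi-equilibrium problems via image space analysis. J. Optim. Theory Appl. **177**, 696–716 (2018)

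[5] Antipin, A.S.: Solution methods for variational inequalities with coupled constraints. Comput. Math. Math. Phys. **40**, 1239–1254 (2000)

[6] Facchinei, F., Kanzow, C., Sagratella, S.: Solving quasi-variational inequalities via their KKT conditions. Math. Program. **144**, 369–412 (2014)

[7] Bigi, G., Passacantando, M.: Gap functions for quasi-equilibria. J. Global Optim. **66**, 791–810 (2016)

[8] Dinh, B.V., Pham, T.S.: Error bounds of regularized gap functions for polynomial variational inequalities. arXiv:2003.10327 (2020)

[9] Han, Y.: Directional derivatives and error bounds of merit functions in vector optimization. arXiv:2607.18781 (2026)

[10] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)

[11] Rothvoß, T.: Some 0/1 polytopes need exponential size extended formulations. Math. Program. **142**, 255–268 (2013)

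[12] Bronshtein, E.M.: ε-entropy of convex sets and functions. Siberian Math. J. **17**, 393–398 (1976)

[13] Assouad, P.: Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France **111**, 429–448 (1983)

[14] Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)

[15] Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc. **117**, 279–283 (1993)

[16] Federer, H.: Geometric Measure Theory. Springer, New York (1969)

[17] Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
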